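# For how many is this model unreliable? A minimax formula for integral functionals under Hölder smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit of a risk prediction model should establish whether the people for whom it is poorly calibrated make up more than a fraction $\epsilon$ of the population. This prevalence is an integral of a discontinuous function of the true event rate, and the integrand inherits every irregularity of the audited model. Minimax rates for such nonlinear functionals have been derived one family at a time. We give one formula that covers every bounded measurable integrand, and hence every audited model.

We assume that the covariate density and the event rate lie in a known $s$-Hölder ball on $[0,1]^d$, with the density bounded below and the event rate bounded away from zero and one. The formula combines the Donoho–Liu modulus with polynomial approximation in a single real variable. It determines the minimax estimation error and the testing separation at the least favorable $\epsilon$. The bounds match up to logarithmic factors in the error and the sample size, an additive $n^{-1/2}$, and an arbitrarily small enlargement of the class.

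As an application, we show that roughness of a model can make its audit easier. For $s\ge1$ and a fractional Brownian model with Hurst index $\beta<1/12$, the minimax exponent is $\min\{s/(2s+\beta),\,(4s-2\beta)/(4s+d+\beta)\}$, with no margin condition.

## 1 Introduction

Let $\hat p$ be a fixed risk prediction model, and let $p(x)=\Pr(Y=1\mid X=x)$ be the true event rate. Feng et al. [9] call $A_\delta=\{x:|\hat p(x)-p(x)|>\delta\}$ the poorly calibrated subgroup, and pose the audit of $\hat p$ as the test
$$H_0:\Pr(X\in A_\delta)\le\epsilon\qquad\text{against}\qquad H_1:\Pr(X\in A_\delta)>\epsilon .\tag{1}$$
For $\epsilon=0$, their sample-split CUSUM procedure controls Type I error without smoothness assumptions. Few models are accurate for literally everyone, so the case $\epsilon>0$ is at least as important.

That case is different in kind. Appendix A of [9] suggests using only detectors that are positive with probability above $\epsilon$, but this does not control the Type I error of (1). Take $\hat p\equiv1/2$, and let $p=1/2+\delta$ except on a set of probability $\epsilon/2$, where $p$ is larger. Then $H_0$ holds. Yet a constant positive detector meets the restriction and has positive expected score, so it leads to rejection with probability tending to one.

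Some structure is also unavoidable. By the argument of Barber [2], continuous covariates do not let us distinguish an event rate from one that oscillates rapidly around it, and the two can have very different prevalences. We therefore assume that the data distribution is Hölder smooth, and we assume nothing about $\hat p$. The prevalence is then an integral functional
$$T(\mu,p)=\int\phi(x,p(x))\,\mu(x)\,dx,\tag{2}$$
where $\mu$ is the covariate density and $\phi(x,y)=1\{|y-\hat p(x)|>\delta\}$. Because $\hat p$ may be a forest, a network or a rounded score, we need a theory of (2) for integrands that are merely measurable.

The starting observation is that all higher derivatives of (2) are diagonal. For a smooth integrand, the derivative in directions $v_0,\dots,v_m$ depends only on the product $v_0\cdots v_m$. It can therefore be probed with one arbitrary perturbation and $m$ *constant* shifts. This reduces an infinite-dimensional approximation problem to approximation on an interval.

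We use this observation to (i) define an explicit modulus $\omega_n$ and prove that it bounds the local minimax risk from below, (ii) construct an estimator that attains it up to logarithmic factors and an additive $n^{-1/2}$, (iii) obtain a valid test of (1) under the smoothness assumptions, with a matching lower bound at the least favorable $\epsilon$, and (iv) compute a new minimax exponent for a family of rough models. To our knowledge, this is the first characterization of minimax exponents over Hölder classes that covers arbitrary integrands.

### 1.1 Related works

**Calibration audits.** The procedures in [9, 12, 20] fit a residual model on part of the data and evaluate it on the rest. They look for evidence that some misfit exists. They do not determine how precisely its prevalence can be tested.

**General theories of functional estimation.** Donoho and Liu [8] showed that a two-point modulus governs linear functionals on convex classes. It is the order-zero part of our formula, and we use their bias–variance duality. The closest nonlinear theory is that of Polyanskiy and Wu [17], who treat separable functionals of independent coordinates through an optimization over pairs of priors. In a Hölder class, different resolutions interact inside $\phi$, so that separable structure is absent. Koltchinskii and Zhilova [14] give worst-case rates over classes of smooth functionals, whereas our bounds apply to each functional individually.

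**Particular nonlinear functionals.** Rates for smooth integrands go back to [3, 4, 13]. Estimating higher-order terms at several resolutions comes from [13, 19]. Polynomial approximation and moment matching were developed for nonsmooth norms in [15, 5, 10]. Our proofs use both sets of ideas.

**Level sets.** Qiao [18] estimates surface integrals on regular level sets. Chen and Gao [7] establish the lower bound $n^{-s/(2s+1)}$ for the mass of a regular upper level set, and attain it when $s$ is large relative to $d$. Munch and Gerds [16] study such masses for treatment effects and show that pathwise differentiability fails. These results do not cover an arbitrary measurable threshold such as $\hat p+\delta$.

## 2 Method

We observe IID pairs $(X_i,Y_i)\in[0,1]^d\times\{0,1\}$ with law $P=(\mu,p)$. Fix $s>0$, $L>1$ and $\kappa\in(0,1/2)$. The norm $\|\cdot\|_{C^s}$ controls derivatives up to order $\lceil s\rceil-1$, together with the Hölder constant of order $s-\lceil s\rceil+1$ of the highest ones. Define
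$$\mathcal P=\{(\mu,p):\ \|\mu\|_{C^s}\le L,\ \|p\|_{C^s}\le L,\ \mu\ge\kappa,\ \kappa\le p\le1-\kappa\}.$$
Both $\mu$ and $p$ are unknown. Write $\|P-P'\|=\|\mu-\mu'\|_\infty+\|p-p'\|_\infty$.

Let $\phi:[0,1]^d\times\mathbb R\to[0,1]$ be any Borel function, and define $T$ by (2). For a class $\mathcal G$ of laws, the minimax risk from $n$ observations is
$$R_n(\mathcal G)=\inf_{\hat T}\sup_{P\in\mathcal G}\{\mathbb E_P(\hat T-T(P))^2\}^{1/2}.$$
We allow any nonempty $\mathcal G\subseteq\mathcal P$, so margin conditions can be imposed if desired.

Fix also an arbitrarily small $\eta\in(0,1]$. Constants $c,C,n_0$ depend only on $s,d,L,\kappa,\eta$ and, for tests, on the level. **They do not depend on $\phi$ or $\mathcal G$**, both of which may vary with $n$. All proofs are in the Appendix.

### 2.1 The modulus

Put $\rho_n=n^{-s/(2s+d)}$ and $\lambda(a)=na^{2+d/s}$. A Hölder bump of height $a$ has width of order $a^{1/s}$, and $\lambda(a)$ is the order of the information that the sample carries about it. Note that $\lambda(\rho_n)=1$. For integers $m\ge0$, let
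$$\mathcal W_m(a)=\big\{w:\ \|w\|_{C^s}\le\eta,\quad\|w\|_\infty\le a,\quad\lambda(a)^m\,n\|w\|_2^2\le1\big\}.$$

Given $P=(\mu,p)$ and a perturbation $w$, define a function of one real variable,
$$F_w(\tau)=T(\mu,p+w+\tau)-T(\mu,p+\tau).$$
In a one-sided audit, $F_w$ records how $w$ changes the curve of prevalence against tolerance. Let $E_m(F;I)$ be the uniform distance on an interval $I$ from $F$ to the polynomials of degree less than $m$. In particular, $E_0(F;I)=\sup_I|F|$. The modulus is
$$\omega_n(P)=\sup\big\{E_m(F_w;I):\ m\ge0,\ 0<a\le\rho_n,\ I\subseteq[-\rho_n,\rho_n],\ |I|=a,\ w\in\mathcal W_m(a)\big\}.\tag{3}$$
We set $\omega_n(\mathcal G)=\sup_{P\in\mathcal G}\omega_n(P)$.

At $m=0$, the perturbation must be too small to detect. Each further order discounts its information cost by $\lambda(a)$. In exchange, we count only the part of its effect that a polynomial of degree less than $m$ cannot reproduce.

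### 2.2 Lower bound

For a constant $C_0=C_0(s,d)$, define the enlargement
$$\mathcal G_n^+=\{(\mu,p+v):\ (\mu,p)\in\mathcal G,\ \|v\|_{C^s}\le C_0\eta,\ \|v\|_\infty\le2\rho_n\}.$$

**Theorem 1.** *For $n\ge n_0$, every $\phi$ and every $P\in\mathcal P$,*
$$R_{\lfloor cn\rfloor}(\{P\}_n^+)\ \ge\ \frac{\omega_n(P)}{11\cdot4^d}.$$

The enlargement leaves $\mu$ unchanged, so this bound applies even when the covariate law is known.

### 2.3 Estimation

The estimator is built in four steps.

1. Use half of the data to fit a pilot $\tilde P\in\mathcal G$.
2. Smooth $\phi$ in its second argument at scale $\rho_n$.
3. Expand the smoothed functional around $\tilde P$ to order $\log n$, and split each error factor into dyadic resolutions.
4. For each resulting term, solve a convex program that divides its coefficient function in two. One part has small $L_2$ norm, and its contribution is estimated without bias from independent folds. The other part contributes little and is discarded.

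Write $\bar\omega_n(P)=\sup\{\omega_n(P'):P'\in\mathcal G,\ \|P'-P\|\le\rho_n\}$.

**Theorem 2.** *Let $n\ge n_0$ and $N=\lceil n(\log n)^{24+11d/s}\rceil$. For every $\phi$ and $\mathcal G\subseteq\mathcal P$, there is an estimator based on $N$ observations such that, at every $P\in\mathcal G$,*
$$\{\mathbb E_P(\hat T-T(P))^2\}^{1/2}\le C(\log n)^4\,\bar\omega_n(P)+n^{-1/2}.$$

Theorems 1 and 2 together give the main result:
$$\frac{R_N(\mathcal G)-n^{-1/2}}{C(\log n)^4}\ \le\ \omega_n(\mathcal G)\ \le\ C\,R_{\lfloor cn\rfloor}(\mathcal G_n^+).\tag{4}$$

### 2.4 Testing

Fix $\alpha\in(0,1/2)$. Let $r_n(\mathcal G)$ be the infimum of those $r$ such that, for every $\epsilon\in[0,1]$, some test on $n$ observations separates $T\le\epsilon$ from $T\ge\epsilon+r$ with both error probabilities at most $\alpha$ over $\mathcal G$.

**Theorem 3.** *Let $n\ge n_0$, let $N$ be as in Theorem 2, and let $\phi$ and $\mathcal G\subseteq\mathcal P$ be arbitrary.*

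*(a) For every $\epsilon$, there is a test on $N$ observations with Type I error at most $\alpha$ on $\{P\in\mathcal G:T(P)\le\epsilon\}$. Its power is at least $1-\alpha$ at every $P\in\mathcal G$ with*
$$T(P)\ge\epsilon+C\{(\log n)^4\bar\omega_n(P)+n^{-1/2}\}.$$

*(b) For every $P\in\mathcal P$,*
$$r_{\lfloor cn/\log n\rfloor}(\{P\}_n^+)\ge\frac{\omega_n(P)}{11\cdot4^d}-n^{-1/2}.$$

With $\mathcal G=\mathcal P$, the test of (1) is valid without any margin condition. Its critical value is computed from the pilot, so its power depends only on the difficulty near the true law. For the prevalence, (3) immediately gives
$$\omega_n(P)\le\Pr\big(\big|\,|p(X)-\hat p(X)|-\delta\,\big|\le2\rho_n\big).$$
This is the mass of individuals who are too close to the tolerance to be classified. The modulus can be polynomially smaller, as the next section shows.

## 3 Examples

### 3.1 Squared and absolute calibration error

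For $T=\mathbb E(p-\hat p)^2$, the function $F_w$ is affine with slope $2\int w\mu$. Order $m=0$ contributes $O(n^{-1/2})$, and orders $m\ge2$ contribute nothing. Order $m=1$ contributes
$$\sup_{a\le\rho_n} a\min\{a,(n\lambda(a))^{-1/2}\}=n^{-4s/(4s+d)}$$
up to constants. This is the classical elbow of [3, 4].

For $T=\mathbb E|p-\hat p|$ at $p=\hat p$, take $w\equiv a=\rho_n/2$ and $m=\lceil\log n\rceil$. Then $F_w(\tau)=\tau+a-|\tau|$ on $[-a/2,a/2]$. Bernstein's theorem on approximating $|\tau|$ gives $\omega_n(P)\ge c\rho_n/\log n$, and trivially $\omega_n(P)\le\rho_n$. This recovers the exponent of [15, 10].

### 3.2 A rough model

Irregular paths have a regularizing effect on integrals taken along them [6]. The modulus lets us measure the statistical value of this effect.

**Theorem 4.** *Let $s\ge1$, $L\ge2$, $\kappa\le1/4$ and $0<\delta\le1/8$. Let $B$ be a fractional Brownian motion on $[0,1]$ with Hurst index $\beta\in(0,1/12)$, and set*
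$$\hat p(x)=\frac12+\frac{\delta B(x_1)}{2\|B\|_\infty}.$$
*For almost every path $B$, the prevalence $T=\Pr(X\in A_\delta)$ satisfies*
$$R_n(\mathcal P)=n^{-\gamma+o(1)},\qquad r_n(\mathcal P)=n^{-\gamma+o(1)},\qquad\gamma=\min\Big\{\frac{s}{2s+\beta},\ \frac{4s-2\beta}{4s+d+\beta}\Big\}.$$

The supremum over $\mathcal P$ is taken after the path is drawn, so the truth may be chosen adversarially against the model. For $d\le4s+3$, we have $\gamma>s/(2s+1)$. This model is then easier to audit than a constant model whose tolerance boundary is a regular surface [7]. As $\beta\to0$, the exponent approaches that of a quadratic functional, although the integrand is an indicator.

## 4 Discussion

Under Hölder smoothness, (4) reduces the minimax analysis of a bounded integral functional to a deterministic calculation. Once that calculation is done, no new prior or estimator has to be devised. For calibration audits, it gives a benchmark for each individual model.

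The procedure is theoretical. Its logarithmic factors are large, it uses the values of $s,L,\kappa$, and we do not analyze its computational cost. The testing lower bound concerns the least favorable $\epsilon$, and particular values may be easier. We also require $\mu$ to be as smooth as $p$. Rougher designs change the exponents in related problems [1], and a formula for that case remains open.

## Appendix A: Standard tools

**Products.** By [11, Theorem A.7],
$$\|fg\|_{C^s}\le C(\|f\|_\infty\|g\|_{C^s}+\|f\|_{C^s}\|g\|_\infty).\tag{5}$$

**Polynomials.** Markov's inequality states that a polynomial $q$ of degree at most $K$ on an interval of length $a$ satisfies $\|q'\|_\infty\le(2K^2/a)\|q\|_\infty$. Expansion in Legendre polynomials gives $\|q\|_\infty\le k\|q\|_2/\sqrt2$ on $[-1,1]$ when $\deg q<k$.

**Duality.** For every bounded $F$,
$$E_m(F;I)=\sup_\nu\int F\,d\nu,\tag{6}$$
where $\nu$ ranges over finitely supported signed measures on $I$ that have total variation one and annihilate polynomials of degree less than $m$. Indeed, compactness in the space of coefficients shows that $E_m(F;I)$ is the supremum of the approximation errors on finite subsets of $I$. On a finite set, (6) is linear programming duality.

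**Local approximation.** For dyadic $h\le1$, let $\mathsf A_hv=\sum_Q\chi_Q\Pi_Qv$. Here $Q$ ranges over the grid cubes of side $h$, and $\Pi_Qv$ is the least-squares polynomial of degree less than $s$ on $Q$. The $\chi_Q$ form a smooth partition of unity at scale $h$, with $\chi_Q$ supported in $3Q$.

The operator $\mathsf A_h$ reproduces these polynomials, and its kernel satisfies
$$|\partial_x^\iota\mathsf A_h(x,y)|\le C_\iota h^{-d-|\iota|}1\{|x-y|\le Ch\}$$
for each multi-index $\iota$. It is therefore uniformly bounded on $L_2$ and $L_\infty$. Subtracting a local Taylor polynomial gives
$$\|v-\mathsf A_hv\|_\infty\le Ch^s\|v\|_{C^s},\qquad\|\mathsf A_hv\|_{C^s}\le C\|v\|_{C^s}.\tag{7}$$

## Appendix B: Proofs

We write $\rho=\rho_n$ and take $n$ large throughout.

### Proof of Theorem 1

Fix $(m,a,I,w)$ as in (3), with $\Omega=E_m(F_w;I)>0$. We suppress the fixed density $\mu$ from the notation. Let $\tau_0$ be the left endpoint of $I$. By (6), there is a finitely supported $\nu$ on $[0,a]$, of total variation one, that annihilates polynomials of degree less than $m$ and satisfies $\int F_w(\tau_0+\tau)\,d\nu(\tau)\ge\Omega/2$.

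*Step 1: localization.* Put $h=(a/\eta)^{1/s}$. Take a smooth nonnegative partition of unity $\zeta_j(x)=\zeta(x/h-j)$, $j\in\mathbb Z^d$, with $\zeta$ supported in $[-1,1]^d$. Let $\chi_j(x)=\chi(x/h-j)$, where $\chi$ is smooth, takes values in $[0,1]$, equals one on $[-1,1]^d$ and is supported in $(-2,2)^d$.

Divide the indices into their $4^d$ residue classes modulo 4. Within a class, the $\chi_j$ have disjoint supports. Add the pieces $\zeta_jw$ one class at a time and telescope. This yields a class $\mathcal J$ such that
$$\int\Big\{T\Big(f+\tau+\sum_{j\in\mathcal J}\zeta_jw\Big)-T(f+\tau)\Big\}d\nu(\tau)\ge\Gamma:=\frac{\Omega}{2\cdot4^d},$$
where $f$ is $p+\tau_0$ plus the pieces from the earlier classes. Sums over $j$ below run over those $j\in\mathcal J$ whose supports meet the unit cube.

For $\theta=(\tau,b)\in[0,a]\times\{0,1\}$, define
$$v_j^\theta=\tau\chi_j+b\zeta_jw,\qquad\Delta_j(\theta)=T(f+v_j^\theta)-T(f).$$
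Since the supports are disjoint, $T(f+\sum_jv_j^{\theta_j})=T(f)+\sum_j\Delta_j(\theta_j)$.

Each function $f+\sum_jv_j^{\theta_j}-p$ is the sum of a function with values in $[-\rho,\rho]$ and a $[0,1]$-valued multiple of $w$. Its sup norm is thus at most $2\rho$. By (5), its Hölder norm is at most $\rho+C(\eta+ah^{-s})\le C_0\eta$. All these laws therefore lie in $\{P\}_n^+$.

Let $\pi$ be the signed measure that places $\nu$ on $\{b=1\}$ and $-\nu$ on $\{b=0\}$. Its positive and negative parts $\pi_\pm$ are probability measures. Since $\chi_j=1$ on the support of $\zeta_j$,
$$\Delta_j(\tau,1)-\Delta_j(\tau,0)=T(f+\tau+\zeta_jw)-T(f+\tau).$$
Consequently
$$\sum_j\int\Delta_j\,d\pi\ge\Gamma.\tag{8}$$

*Step 2: information.* Use $n'=\lfloor cn\rfloor$ observations. Let $\mathbb E_\circ$ denote expectation under $f$, and let $\Lambda_j^\theta$ be the likelihood ratio of $f+v_j^\theta$ to $f$. With $\langle v,v'\rangle_*=\int vv'\mu/\{f(1-f)\}$, we have $\mathbb E_\circ\Lambda_j^\theta\Lambda_j^{\theta'}=(1+\langle v_j^\theta,v_j^{\theta'}\rangle_*)^{n'}$. Hence $D_j=\int\Lambda_j^\theta\,d\pi(\theta)$ satisfies
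$$\mathbb E_\circ D_j^2=\sum_{k\ge1}\binom{n'}k\Big\|\int\{(\tau\chi_j+\zeta_jw)^{\otimes k}-(\tau\chi_j)^{\otimes k}\}\,d\nu(\tau)\Big\|_*^2.$$
The expression in braces is a polynomial in $\tau$ of degree less than $k$, so the terms with $k\le m$ vanish. Its norm is at most $k\|\zeta_jw\|_*(2a\|\chi_j\|_*)^{k-1}$. For small $c$, we have $4n'a^2\|\chi_j\|_*^2\le\lambda(a)\le1$. Since $w\in\mathcal W_m(a)$, decreasing $c$ if necessary gives
$$\sum_j\mathbb E_\circ D_j^2\le\lambda(a)^m\,n'\|w\|_*^2\sum_{k\ge1}\frac{k^2}{k!}\le1.\tag{9}$$

*Step 3: a path of priors.* The functional need not concentrate under our priors, so we use an interpolation argument. Let $\hat T$ have root mean squared error at most $R$ on $\{P\}_n^+$. For $t\in[0,1]$, draw the $\theta_j$ independently. Each equals $(0,0)$ with probability $1/2$, and is otherwise drawn from $t\pi_++(1-t)\pi_-$. Write $\mathbb E_t$ for the joint expectation and $\mathcal E=\hat T-T$ for the error.

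Let $\mathbf X$ collect all the covariates, and let $\mathbf Y_j$ collect the outcomes in the support of $\chi_j$. Given $\mathbf X$, the blocks $(\theta_j,\mathbf Y_j)$ and the remaining outcomes are independent. Since $T$ is additive over blocks,
$$\mathbb E_t[\mathcal E\mid\mathbf X,\theta_j,\mathbf Y_j]-\mathbb E_t[\mathcal E\mid\mathbf X]=\hat\Delta_j(\mathbf X,\mathbf Y_j)-\Delta_j(\theta_j)$$
for some function $\hat\Delta_j$, which may depend on $t$.

These are projections of $\mathcal E$ onto mutually orthogonal subspaces, so their second moments sum to at most $R^2$. Restricting the $j$th second moment to the event $\theta_j=(0,0)$, on which $\Delta_j=0$, gives $\sum_j\mathbb E_\circ\hat\Delta_j^2\le2R^2$.

Now differentiate the product prior, using that $\pi$ has total mass zero. By (8), (9) and Cauchy–Schwarz, for $0<t<1$,
$$\frac d{dt}\mathbb E_t\mathcal E=\frac12\sum_j\Big\{\mathbb E_\circ[\hat\Delta_jD_j]-\int\Delta_j\,d\pi\Big\}\le\frac{\sqrt2R-\Gamma}2.$$
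Since $|\mathbb E_t\mathcal E|\le R$ at both endpoints, integration gives $\Gamma\le(4+\sqrt2)R$. Thus $\Omega\le11\cdot4^dR$. ∎

### Proof of Theorem 2

Let $K=\lceil\log n\rceil$. Reserve half of the sample for the pilot, and divide the rest into $2K$ folds of size $M=\lfloor N/(4K)\rfloor$. Let $h_0$ be the largest power of two with $Mh_0^{2s+d}\le1$, and put $a_0=\rho/K^4$. The choice of $N$ ensures that
$$M/n\ge cK^{23+11d/s},\qquad K^7h_0^s\le a_0.\tag{10}$$

*Step 1: the pilot.* Estimate $\mathsf A_{h_0}\mu$ and $\mathsf A_{h_0}(\mu p)$ by sample means. Bernstein's inequality, a union bound over the polynomial coefficients and (7) show that these estimates are uniformly within $Ch_0^s$ of $\mu$ and $\mu p$, with probability at least $1-N^{-2}$. Choose a nearly closest element $\tilde P=(\tilde\mu,\tilde p)$ from a countable dense subset of $\mathcal G$. On the same event,
$$\|\tilde P-P\|\le Ch_0^s\le a_0.\tag{11}$$
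We condition on the pilot and assume (11). The pilot takes countably many values, so the later choices that depend on it are measurable.

*Step 2: smoothing.* Equip the polynomials of degree less than $K$ with the $L_2$ norm of weight $(1-\tau^2)^{2K}$ on $[-1,1]$. Let $q$ represent evaluation at zero in this space. Multiplying by $(1-\tau^2)^K$ and applying the Legendre bound shows that $q$ has norm at most $3K/\sqrt2$.

It follows that $\psi_0=q\cdot(1-\tau^2)^{2K}$ has degree less than $5K$, with $\|\psi_0\|_1\le3K$ and $\|\psi_0\|_\infty\le5K^2$. Its extension by zero is $C^{2K-1}$. Rescale it to a kernel $\psi$ on $[-\rho/8,\rho/8]$ with the same integral. Then $\int q'\psi=q'(0)$ for every polynomial $q'$ of degree less than $K$.

Set $S=2\psi-\psi*\psi$. Markov's inequality gives
$$\|S\|_1\le15K^2,\qquad\|S^{(k)}\|_1\le K^4(K^3/\rho)^k\quad(k\le K+1).$$
Define $\bar\phi(x,y)=\int\phi(x,y+\tau)S(\tau)\,d\tau$, and let $\bar T$ be the corresponding functional. For increments in $y$ of size at most $2a_0$, the Taylor remainder of $\bar\phi$ after degree $K$ is at most
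$$K^4(2/K)^{K+1}\le n^{-3}.\tag{12}$$

With $w$ ranging over constants and $F_w$ formed at $P$, the definition of $S$ gives
$$T(P)-\bar T(P)=\int\psi(w)\Big\{\int F_w(\tau)\psi(\tau)\,d\tau-F_w(0)\Big\}dw.$$
The expression in braces is unchanged when a polynomial of degree less than $K$ is subtracted from $F_w$. Moreover, every constant $|w|\le\rho/8$ lies in $\mathcal W_K(\rho/4)$, because $\lambda(\rho/4)\le1/16$. Therefore
$$|T(P)-\bar T(P)|\le3K(3K+1)\,\omega_n(P).\tag{13}$$

*Step 3: derivatives.* Let $g_k(x)=\tilde\mu(x)\,\partial_y^k\bar\phi(x,\tilde p(x))$. For bounded $g$, define
$$[g]_m=\sup\Big\{a^m\Big|\int gw\Big|:\ 0<a\le a_0,\ w\in\mathcal W_m(a)\Big\}.$$
We claim that
$$[g_k]_{k-1}\le(2K^2)^k\,\Omega\quad(1\le k\le K),\qquad\text{where }\Omega=15K^2\omega_n(\tilde P)+2n^{-3}.\tag{14}$$

Take $m=k-1$, $a\le a_0$, $w\in\mathcal W_m(a)$ and $I=[-a/2,a/2]$. For $|\theta|\le1$, we also have $\theta w\in\mathcal W_m(a)$. Form $F_{\theta w}$ at $\tilde P$, and put $\bar F_{\theta w}(\tau)=\int F_{\theta w}(\tau+\tau')S(\tau')\,d\tau'$. Every translate $I+\tau'$ that occurs lies in $[-\rho,\rho]$. Hence (6) gives $E_m(\bar F_{\theta w};I)\le15K^2\omega_n(\tilde P)$.

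By (12), $\bar F_{\theta w}$ is within $2n^{-3}$ on $I$ of the polynomial
$$\Pi(\tau,\theta)=\sum_{j=1}^K\frac1{j!}\int g_j\{(\tau+\theta w)^j-\tau^j\}.$$
Thus $E_m(\Pi(\cdot,\theta);I)\le\Omega$ for all $|\theta|\le1$. Apply Markov's inequality $m$ times in $\tau$, which removes the approximating polynomial, and then once in $\theta$. This gives
$$\Big|\int g_kw\Big|=|\partial_\theta\partial_\tau^m\Pi(0,0)|\le K^2(2K^2/a)^m\,\Omega,$$
which proves (14).

To handle the unknown density, we also need
$$[g]_{m+1}\le[g]_m\qquad(m\ge1).\tag{15}$$
Let $w\in\mathcal W_{m+1}(a)$ and $\theta=a^{1/(m+1)}$. Then
$$\lambda(a)^mn\|w\|_2^2\le\min\{n,1/\lambda(a)\}\le\sqrt{n/\lambda(a)}=a^{-1-d/(2s)}.$$
Replacing $(a,w)$ by $(\theta a,\theta w)$ multiplies the left side by $\theta^{2m+2+md/s}\le a^{2+d/(2s)}$. So $\theta w\in\mathcal W_m(\theta a)$. Since $(\theta a)^m\theta=a^{m+1}$, (15) follows.

*Step 4: products of errors.* Define
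$$U=\mu/\tilde\mu-1,\qquad V=(p-\tilde p)\mu/\tilde\mu.$$
Both have Hölder norm at most $C$ and sup norm at most $Ch_0^s$. For $z\in L_2$,
$$\int zU=\mathbb E\frac{z(X)}{\tilde\mu(X)}-\int z,\qquad\int zV=\mathbb E\frac{z(X)\{Y-\tilde p(X)\}}{\tilde\mu(X)}.$$
For $v\in\{U,V\}$, one fold therefore gives an unbiased estimate $\hat v[z]$ of $\int zv$. It is linear in $z$ and has variance at most $C\|z\|_2^2/M$.

**Lemma.** *Let $0\le m<2K$, let $v_0,\dots,v_m\in\{U,V\}$, and let $g$ be a known bounded function. Then $\int g\prod_lv_l$ can be estimated with root mean squared error at most*
$$CK^{-4m}[g]_m+\|g\|_\infty(Ch_0^s)^{m+1}2^{-sK^2}.$$

*Proof.* Put $h_j=2^{-j}h_0$, $\mathsf D_0=\mathsf A_{h_0}$ and $\mathsf D_j=\mathsf A_{h_j}-\mathsf A_{h_{j-1}}$ for $j\ge1$. Let $\mathsf D_{\ge j}=\mathrm{Id}-\sum_{j'<j}\mathsf D_{j'}$. These operators are uniformly bounded on $L_2$. By (7), both $\mathsf D_jv_l$ and $\mathsf D_{\ge j}v_l$ have Hölder norm at most $C$ and sup norm at most $Ch_j^s$.

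Expand each factor as $\sum_j\mathsf D_jv_l$. Group the products by the first position $i$ at which the finest resolution occurs, and sum over the resolution at that position. This writes $\prod_lv_l$ as a sum, over $i$ and $(j_l)_{l\ne i}$, of terms
$$W=(\mathsf D_{\ge J}v_i)\prod_{l\ne i}\mathsf D_{j_l}v_l,\qquad J=\max\big(\{0\}\cup\{j_l+1:l<i\}\cup\{j_l:l>i\}\big).$$
Discard the terms with some $j_l\ge K^2$. Summing geometric series shows that they account for the second part of the stated bound. There remain $(m+1)K^{2m}$ terms.

Fix one of them. Let $\bar h$ be the geometric mean of the $h_{j_l}$ over $l\ne i$, with $\bar h=h_0$ if $m=0$. Set $a=K^7\bar h^s$, so that $a\le a_0$ by (10). The set $\mathcal K=\{w:\|w\|_{C^s}\le\eta,\ \|w\|_\infty\le a\}$ is compact, convex and symmetric in $L_2$. The minimax theorem gives
$$\min_{g^\circ\in L_2}\Big\{\sup_{w\in\mathcal K}\int(g-g^\circ)w+\frac{\|g^\circ\|_2}{\sqrt{n\lambda(a)^m}}\Big\}=\sup_{w\in\mathcal W_m(a)}\int gw\le a^{-m}[g]_m.\tag{16}$$
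The minimum is attained because the objective is convex, continuous and coercive. Let $g^\circ$ be a minimizer. We will estimate $\int g^\circ W$ in place of $\int gW$.

Since $h_J\le h_{j_l}$ for all $l\ne i$, inequality (5) gives
$$\|W\|_{C^s}\le C^{m+1}\bar h^{sm},\qquad\|W\|_\infty\le C^{m+1}\bar h^{sm}h_J^s.$$
As $h_J^s\le a$, we have $W\in C^{m+1}\bar h^{sm}\mathcal K$ after enlarging $C$. By (16), the bias is
$$\Big|\int(g-g^\circ)W\Big|\le C^{m+1}K^{-7m}[g]_m.$$

Assign a separate fold to each position. For $l\ne i$, put $\hat d_l(x)=\hat v_l[\mathsf D_{j_l}(x,\cdot)]$. This is unbiased for $\mathsf D_{j_l}v_l(x)$. Because $Mh_{j_l}^{2s+d}\le1$, it satisfies $\mathbb E\hat d_l(x)^2\le C/(Mh_{j_l}^d)$. Writing $*$ for the adjoint, the statistic
$$\hat v_i\Big[\mathsf D_{\ge J}^*\Big(g^\circ\prod_{l\ne i}\hat d_l\Big)\Big]$$
is unbiased for $\int g^\circ W$.

To bound its variance, reveal the folds in turn, with fold $i$ last. The final martingale increment has variance at most
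$$\frac CM\|g^\circ\|_2^2\prod_{l\ne i}\frac C{Mh_{j_l}^d}.\tag{17}$$
The increment at a fold $l\ne i$ is $\hat v_l[z]-\int zv_l$. Here $z$ is $\mathsf D_{j_l}^*$ applied to the product of $g^\circ$, $\mathsf D_{\ge J}v_i$, the earlier $\hat d$'s and the means of the later ones. Since
$$\|\mathsf D_{\ge J}v_i\|_\infty^2\le Ch_{j_l}^{2s}\le C/(Mh_{j_l}^d),$$
this increment also obeys (17).

By (16), $\|g^\circ\|_2^2\le n^{m+1}K^{7md/s}\bar h^{dm}[g]_m^2$. Using (10), the total variance is at most
$$(Cn/M)^{m+1}K^{7md/s}[g]_m^2\le K^{-14m}[g]_m^2.$$
Minkowski's inequality over the retained terms bounds their total error by $(m+1)K^{2m}C^{m+1}K^{-7m}[g]_m\le CK^{-4m}[g]_m$. ∎

*Step 5: assembly.* We have $p-\tilde p=V/(1+U)$ and $\mu=\tilde\mu(1+U)$. By (11) and (12),
$$\bar T(P)=\int\bar\phi(x,\tilde p)\mu+\sum_{k=1}^K\frac1{k!}\int g_kV^k(1+U)^{1-k}+O(n^{-3}).$$
Estimate the first integral by a sample mean. Its error is at most $15K^2M^{-1/2}=o(n^{-1/2})$.

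For $k=1$, the factor $(1+U)^{1-k}$ is absent. For $k\ge2$, replace it by $\sum_{l\le K}\binom{1-k}lU^l$. The binomial coefficients are at most $2^{k+l}$ in absolute value, and $\|g_k\|_\infty(Ch_0^s)^k\le LK^4$. Hence this truncation costs $o(1/n)$.

Apply the lemma to each $\int g_kV^kU^l$, with $m=k+l-1$. The second terms in the lemma's bound contribute $o(1/n)$ in total. By (14) and (15), the first terms contribute at most
$$C\,\Omega\sum_{k\ge1}\sum_{l\ge0}2^{k+l}(2K^2)^kK^{-4(k+l-1)}\le CK^2\,\Omega.$$

Let $\hat T$ be the resulting sum, clipped to $[0,1]$. Adding (13), we find that on the event (11),
$$\{\mathbb E[(\hat T-T(P))^2\mid\tilde P]\}^{1/2}\le CK^4\max\{\omega_n(P),\omega_n(\tilde P)\}+\tfrac12n^{-1/2}.\tag{18}$$
The maximum is at most $\bar\omega_n(P)$, and failure of (11) adds at most $1/N$. ∎

### Proof of Theorem 3

(a) Let $\hat\omega=\sup\{\omega_n(P'):P'\in\mathcal G,\ \|P'-\tilde P\|\le\rho/2\}$, and put $\hat e=CK^4\hat\omega+n^{-1/2}$ with the constant from (18). Reject when
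$$\hat T>\epsilon+\hat e\sqrt{2/\alpha}.$$
On the event (11), $\hat e$ bounds the conditional root mean squared error, and $\hat\omega\le\bar\omega_n(P)$. Chebyshev's inequality bounds both error probabilities by $\alpha/2+N^{-2}\le\alpha$.

(b) For every class of laws and every $k\ge2$,
$$r_k\le CR_k,\qquad R_{k\lceil C\log k\rceil}\le r_k+2/k.\tag{19}$$
The first inequality follows from Chebyshev's inequality.

For the second, take $r>r_k$ and test each $\epsilon\in\{0,1/k,\dots,1\}$. Majority votes over $\lceil C\log k\rceil$ independent batches reduce each error probability to $k^{-4}$. Report the smallest value that is not rejected, or $1$ if there is none. Outside an event of probability $(k+1)k^{-4}$, the report lies in $[T-r,\,T+1/k]$. This proves (19).

Part (b) follows from (19) and Theorem 1, with $k=\lfloor cn/\log n\rfloor$. ∎

### Proof of Theorem 4

Choose $\eta\le1/C_0$ and $0<\beta_-<\beta<\beta_+<1/12$. Constants in this proof may also depend on $\delta$, on $\beta_\pm$ and on the path. Put $u=\hat p+\delta$. Almost surely, $u$ is $\beta_-$-Hölder. By [6, Theorem 1.4], it also satisfies
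$$\Big|\int_Je^{i\xi u}\,dx_1\Big|\le C|J|^{1/2}|\xi|^{-1/(2\beta_+)}\tag{20}$$
for all intervals $J\subseteq[0,1]$ and all $\xi\ne0$. We let $\beta_\pm\to\beta$ along countable sequences.

For $m\ge0$, define
$$\gamma_m(\beta)=\frac{(m+1)\{(m+1)s-m\beta\}}{m(2s+d)+2s+\beta},$$
so that $\gamma=\min\{\gamma_0(\beta),\gamma_1(\beta)\}$.

*Upper bound.* The modulus is subadditive in $\phi$, and the two sides of $A_\delta$ are treated identically. We may therefore take $\phi(x,y)=1\{y>u(x)\}$.

Let $Q$ be a cube of side $h\le1$. Suppose that $f$ has Lipschitz constant at most $C$ and that $\sup_Q(|z|+h|\nabla z|)\le1$. Integrate by parts in $x_1$ using (20), and combine the result with the trivial bound $h^d$. This gives
$$\Big|\int_Qe^{i\xi(u-f)}z\Big|\le Ch^d(1+h^{\beta_+}|\xi|)^{1-1/(2\beta_+)}.$$
Since $1/(2\beta_+)>6$, the image of $z1_Q\,dx$ under $u-f$ has a $C^4$ density. For $m\le4$, its $m$th derivative is bounded by $Ch^{d-(m+1)\beta_+}$.

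This density is supported on $(u-f)(Q)$, an interval of length at most $Ch^{\beta_-}$. The case $h=1$, $z=1$ shows that $u-f$ has a bounded density on the whole cube. Hence any given level belongs to $(u-f)(Q)$ for at most $Ch^{\beta_--d}$ grid cubes $Q$.

Take any $P\in\mathcal P$ and any $w$ with $\|w\|_{C^s}\le\eta$ and $\|w\|_\infty\le a$. Integration against test functions shows that $F_w=\int_0^1\ell_\theta\,d\theta$, where $\ell_\theta$ is the density of the image of $w\mu\,dx$ under $u-p-\theta w$. Both sides are continuous.

Decompose $w=\sum_hw_h$ over dyadic $h\le1$, with $w_1=\mathsf A_1w$ and $w_h=(\mathsf A_h-\mathsf A_{2h})w$. For grid cubes of side $h$, put $c_Q=\sup_Q(|w_h|+h|\nabla w_h|)$. The kernel bounds and polynomial reproduction give
$$c_Q\le C\min(h^s,a),\qquad\sum_Qh^dc_Q^2\le C\|w\|_2^2.$$
The density $\mu$ is Lipschitz. Summing over the contributing cubes and applying Cauchy–Schwarz, we obtain, for $m\le4$,
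$$\|F_w^{(m)}\|_\infty\le C\sum_hh^{-(m+1)\beta_+}\min\{h^{\beta_-+s},\ h^{\beta_-}a,\ h^{\beta_-/2}\|w\|_2\}.$$

Scales $h<n^{-2}$ contribute $O(1/n)$. On the remaining $O(\log n)$ scales, replacing $\beta_\pm$ by $\beta$ costs an arbitrarily small power of $n$. With $h_*=\min\{a^{1/s},\|w\|_2^{2/(2s+\beta)}\}$, Taylor's theorem now gives
$$E_m(F_w;I)\le n^{o(1)}a^mh_*^{s-m\beta}+C/n\qquad(m\le4,\ |I|=a).$$

For $m\ge4$, we have $E_m\le E_4\le n^{o(1)}\rho^4+C/n$. This suffices because $4s/(2s+d)>\gamma$.

For $m\le3$ and nonzero $w\in\mathcal W_m(a)$, write $a=n^{-sx}$ and $h_*=n^{-y}$. The constraints imply
$$y\ge x\ge\frac1{2s+d},\qquad m(2s+d)x+(2s+\beta)y\ge m+1.$$
We must show that $msx+(s-m\beta)y\ge\gamma$. The coefficients are nonnegative, so it is enough to check the two vertices of this region.

- At $(x,y)=(1/(2s+d),\,1/(2s+\beta))$, the value is $\frac{ms}{2s+d}+\frac{s-m\beta}{2s+\beta}$. If $d\le8s$, then $\frac s{2s+d}\ge\frac\beta{2s+\beta}$, so the value is at least $\gamma_0$. If $d>8s$, it is at least $\frac{s-3\beta}{2s+\beta}\ge\frac13>\gamma_1$.
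- At the vertex with $x=y$, the value is $\gamma_m$. We have
$$\frac1{\gamma_m}=\frac{2s+\beta}{(m+1)s-m\beta}+\frac{m(d-\beta)}{(m+1)\{(m+1)s-m\beta\}}.$$
Since $s\ge2\beta$, neither term is larger at $m=2,3$ than at $m=1$. Hence $\gamma_2,\gamma_3\ge\gamma_1$.

Thus $\omega_n(\mathcal P)\le n^{-\gamma+o(1)}$. As $\gamma<1/2$, Theorem 2 gives the upper bound on $R_n(\mathcal P)$.

*Lower bound.* Fix $m\in\{0,1\}$. Let $h$ be the largest reciprocal of an integer with
$$n^{m+1}h^{m(2s+d)+2s+\beta_-}\le1,$$
and put $a=h^s\le\rho$. Divide the cube into $1/h$ slabs $J$ according to $x_1$. In each slab, place a smooth nonnegative bump $w_J(x_1)$ of height $ca$, where $c$ is small. Define
$$\Phi_J(y)=\mathrm{Leb}\{x:\ y\le u(x)<y+w_J(x)\}.$$
This function has integral of order $ah$ and vanishes outside an interval of length $Ch^{\beta_-}$.

Set $G_J=\Phi_J$ if $m=0$, and $G_J(y)=\Phi_J(y+a)-\Phi_J(y)$ if $m=1$. In the second case, telescoping across the support gives $\int\Phi_J\le C(h^{\beta_-}/a)\int|G_J|$. So in both cases
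$$\int\sum_J|G_J(y)|\,dy\ge c\,\Gamma,\qquad\Gamma=h^{(m+1)s-m\beta_-}.$$

Let $Z(y)$ count the slabs with $G_J(y)\ne0$, and put $Z_*=\lceil h^{\beta_--1}\rceil$. Then $\int Z\le CZ_*$. Hence some $y\in[0,1]$ satisfies
$$\sum_J|G_J(y)|\ge c\,\Gamma\{1+Z(y)/Z_*\}.$$
Keep the $Z_*$ largest terms, and among them those of the sign with the larger total. Let $w$ be the sum of the corresponding bumps. The retained terms have a sum of absolute value at least $c\Gamma$. Also $\|w\|_2^2\le h^{2s+\beta_-}$, so $w\in\mathcal W_m(a)$.

Take $P$ with $\mu\equiv1$ and $p\equiv y$. The level $y$ is within $2a$ of the range of $u$, which lies in $[\frac12+\frac\delta2,\frac12+\frac{3\delta}2]$. Therefore $\{P\}_n^+\subseteq\mathcal P$, and the lower side of $A_\delta$ is empty throughout this neighborhood. It follows that $F_w(\tau)$ is the sum of $\Phi_J(y+\tau)$ over the retained slabs, and
$$\omega_n(P)\ge E_m(F_w;[0,a])\ge c\,\Gamma\ge c\,n^{-\gamma_m(\beta_-)}.$$
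Apply Theorem 1 for $m=0,1$ and let $\beta_-\uparrow\beta$. This gives the lower bound on $R_n(\mathcal P)$. Finally, (19) transfers both bounds to $r_n(\mathcal P)$. ∎
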